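# Acceleration and Resonance in Federated Learning under Heterogeneous and Non-stationary Client Unavailability

Claude

*Autonomous unpublished manuscript*

## Abstract

FedAWE, due to Xiang et al., handles intermittently available clients by echoing their updates and postponing the broadcast. Its known guarantee deteriorates as clients become less available. We ask whether unavailability slows the algorithm down at all. We show that FedAWE, which keeps no momentum buffer, is a perturbed heavy-ball method whose momentum is the probability of being absent.

Suppose that $m$ clients have availability probabilities in $[\delta,(1+\gamma)\delta]$, with $\gamma\le1$. On $L$-smooth quadratics with a common Hessian, the largest learning rate that guarantees stability is, up to absolute constants,
$$\frac{\delta}{L}\min\left\{\delta^{-2},\ \gamma^{-4/3},\ m^{1/3},\ (m\delta)^{1/2}\right\}.$$
Hence unavailability can make FedAWE faster than full participation. At condition number $\kappa$, the best speedup is of order $\min\{\kappa^{1/2},\gamma^{-2/3},m^{1/6}\}$. The exponent $4/3$ comes from a resonance with availability that travels across time zones. We also prove convergence at large learning rates for heterogeneous least squares and for general strongly convex objectives.

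## 1 Introduction

Clients in cross-device federated learning come and go at rates that differ between devices and change over time. FedAWE [1] corrects the resulting bias with two structures. In *adaptive innovation echoing*, a returning client multiplies its update by the time since it was last active. In *implicit gossiping*, the client computes that update at its own stale model and receives the server's average only afterwards.

The analysis in [1] treats staleness as an error to be suppressed. It requires $\eta L\lesssim\delta(1-\sqrt\rho)$, where $\eta$ is the learning rate and $1-\rho$ is the spectral gap of the gossip. With the gap estimate given there, this allows $\eta L$ of order $\delta^5$. Even the exact worst-case gap allows only order $\delta^2$. This leaves a basic question open.

> *Does unavailability really slow FedAWE down, and what exactly does non-stationarity cost it?*

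**Contributions.**

- In Section 5, we show that echoing and gossiping together implement heavy-ball momentum $1-\delta$.
- In Theorem 1, we prove convergence for $\eta L$ of order $\delta$ under arbitrary non-stationarity. When availability is steady and clients are many, $\eta L$ can be of order $1$, and of order $1/\delta$ on quadratics.
- In Proposition 2, we find the exact stability boundary for uniform availability. In Theorem 2, we show that all four terms of the threshold above are necessary.
- In Corollaries 1 and 2, we obtain a $\sqrt\kappa$ decay time for the unmodified algorithm and determine its best speedup over full participation.

## 2 Related Work

**Client unavailability.** Postponed broadcast was introduced in [2] and combined with echoing in [1]. The extension FedSWE [3] allows probabilities to vanish temporarily. It adds a moving average at the server, which its authors relate to momentum. The momentum studied here is present without that addition. Other methods store old gradients [4], estimate stationary probabilities [5], or track gradients to obtain exact linear convergence [6]. Eichner et al. [7] study the bias caused by diurnal participation. Our instability is a different effect, since it occurs with identical data. We know of no earlier acceleration result or matching stability bound for FedAWE.

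**Staleness and momentum.** The closest idea is due to Mitliagkas et al. [8]. They observe that asynchronous SGD with geometric delays follows Polyak's heavy-ball method [9] in expectation. An identity in expectation does not settle stability, and three of our four thresholds come from deviations from it. Heavy ball does not accelerate on general smooth strongly convex functions [10], which is why we treat quadratics separately.

**Techniques.** We use a small-gain argument with exponential weights, as in [11], and standard types of energy and noise-gain estimates for heavy ball [12, 13]. Renewal equations for second moments of SGD appear in [14].

## 3 Problem Formulation

The objective is $F=\frac1m\sum_{i=1}^mF_i$ on $\mathbb R^d$. Let $\mathcal A^t$ be the set of clients active in round $t$, and let $I_i^t=\mathbf 1\{i\in\mathcal A^t\}$.

**Assumption 1.** The variables $I_i^t$ are independent, and $p_i^t=\mathbb E I_i^t\in[\delta,(1+\gamma)\delta]$. Moreover, $\delta\le1/2$ and $m\delta\ge2$.

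Taking $\gamma=1/\delta-1$ gives the availability model of [1].

We study FedAWE with exact gradients and one local step, so that $\eta$ is the product of its local and global learning rates. All clients start at $x^0$. Let $\tau_i(t)$ be the last round before $t$ in which client $i$ was active, or $-1$ if there is none. Put
$$k_i^t=t-\tau_i(t),\qquad g_i^t=\nabla F_i(x_i^t),\qquad y_i^t=x_i^t-\eta k_i^tg_i^t .$$
Each active client reports $y_i^t$ and replaces its model by the average $x^{t+1}$ of the reports. Inactive clients keep their models.

A bar denotes the average over all clients, and $\tilde u_i=u_i-\bar u$. The symbols $\lesssim$ and $\asymp$ hide absolute constants. Throughout,
$$q=1-\delta,\qquad \nu=(m\delta)^{-1/2},\qquad a=\frac{\eta L}{\delta},\qquad \mathcal E_t=\frac1m\sum_i\mathbb E\|\nabla F(x_i^t)\|^2 .$$

## 4 Unavailability May Speed Up or Destabilize Training

In both examples, every client has the objective $\lambda x^2/2$.

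**Example 1 (Steady availability).** With full participation, FedAWE is gradient descent and diverges when $\eta\lambda>2$. Now let $10^6$ clients each be available with probability $0.2$. By Proposition 2, FedAWE converges in mean square for every $0<\eta\lambda\le13$, and diverges at $\eta\lambda=14$. Making clients more available can therefore turn a convergent run into a divergent one.

**Example 2 (Time zones).** Place the clients around a circle and let
$$p_i^t=p\big(1+\epsilon\cos(2\pi i/m-\omega t)\big).\tag{1}$$
The expected number of active clients is constant, and every client has the same long-run availability. Nevertheless, at a suitable frequency $\omega$, an amplitude of order $(p/\eta\lambda)^{3/4}$ causes exponential divergence. This is the construction behind Theorem 2.

## 5 FedAWE as a Heavy-Ball Method

The report $y_i^t$ is defined even when client $i$ is absent. It is the auxiliary sequence of [1], advanced by one gradient step. In the variables $(y_i,g_i)$, the staleness counters disappear. If $\mathcal A^t$ is empty, we set $x^{t+1}=\bar y^t$, which affects no client.

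**Proposition 1 (Hidden momentum).** For every client,
$$g_i^{t+1}=g_i^t+I_i^t\big(\nabla F_i(x^{t+1})-g_i^t\big),\qquad y_i^{t+1}=y_i^t+I_i^t(x^{t+1}-y_i^t)-\eta g_i^{t+1}.\tag{2}$$
Consequently,
$$\bar g^{t+1}=q\bar g^t+\delta\big(\nabla F(\bar y^t)+f^t\big),\qquad \bar y^{t+1}=\bar y^t-\eta\bar g^{t+1},\tag{3}$$
where $f^t=f_1^t+f_2^t$ and
$$f_1^t=\frac1{m\delta}\sum_iI_i^t\big(\nabla F_i(x^{t+1})-\nabla F_i(\bar y^t)\big),\qquad f_2^t=\frac1{m\delta}\sum_i(I_i^t-\delta)\big(\nabla F_i(\bar y^t)-g_i^t\big).$$

*Proof.* An inactive client keeps $g_i$ and increases $k_i$ by one. An active client resets $k_i$ to one. This gives (2). Average over $i$ and use $\sum_iI_i^t(x^{t+1}-y_i^t)=0$. ∎

With $\bar y^{-1}=x^0$, recursion (3) reads
$$\bar y^{t+1}=\bar y^t+(1-\delta)(\bar y^t-\bar y^{t-1})-\eta\delta\big(\nabla F(\bar y^t)+f^t\big).$$
This is heavy ball with momentum $1-\delta$ and step $\eta\delta$. If $\gamma=0$ and the $F_i$ are quadratics with a common Hessian, then $f^t$ has conditional mean zero. In that case $\mathbb E\bar y^t$ follows heavy ball exactly, for every $m$.

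The next lemma replaces the order $\delta^4$ in [1, Lemma 4] by the exact worst-case gap.

**Lemma 1 (Mixing).** Fix vectors $u_i$, and replace those with $i\in\mathcal A^t$ by their average. In expectation, $\sum_i\|\tilde u_i\|^2$ decreases by at least the fraction
$$\frac{m\delta-1+q^m}{m-1}\in[\delta/2,\delta].$$
Equality holds when $\gamma=0$.

## 6 Convergence Analysis

The remaining proofs are in the appendices.

### 6.1 Assumptions

**Assumption 2.** Each $\nabla F_i$ is $L$-Lipschitz, and $F$ is $\mu$-strongly convex with minimizer $x^\star$. We write $\kappa=L/\mu$ and $\Delta=F(x^0)-F(x^\star)$.

**Assumption 3.** For all $i$ and $x$, we have $\|\nabla F_i(x)-\nabla F(x)\|\le\beta\|\nabla F(x)\|+\zeta$.

Given Assumption 2, this always holds with $\beta=2\kappa$ and $\zeta=\max_i\|\nabla F_i(x^\star)\|$. Quadratics with a common Hessian, such as [1, Example 1], have $\beta=0$.

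### 6.2 Two measures of disagreement

At large learning rates the reports are widely spread. Much of this spread comes from random return times, with which deterministic probabilities cannot align. To exploit this, we measure a random family $u=(u_i)$ in two ways:
$$\operatorname{rms}(u)=\Big(\frac1m\sum_i\mathbb E\|u_i\|^2\Big)^{1/2},\qquad \operatorname{coh}(u)=\sup_{c\in[-1,1]^m}\Big\|\frac1m\sum_ic_iu_i\Big\|_{L^2}.$$
The supremum is over deterministic $c$. Both are seminorms, and the *coherent part* $\operatorname{coh}(u)$ is at most $\operatorname{rms}(u)$.

Let $\xi^t=x^{t+1}-\bar y^t$ and $n^t=|\mathcal A^t|/(m\delta)$. Then $n^t\xi^t=B^t+N^t$, where
$$B^t=\frac1{m\delta}\sum_i(p_i^t-\delta)\tilde y_i^t,\qquad N^t=\frac1{m\delta}\sum_i(I_i^t-p_i^t)\tilde y_i^t .$$
Set $S_t=\gamma\operatorname{coh}(\tilde y^t)+\nu\operatorname{rms}(\tilde y^t)$.

**Lemma 2 (Sampling error).** Let $\gamma\le1$.

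(a) If $u$ is determined before round $t$, then $\operatorname{coh}\big((I_i^t-\delta)u_i\big)\lesssim\delta\big(\gamma\operatorname{coh}(u)+\nu\operatorname{rms}(u)\big)$.

(b) We have $\|B^t\|_{L^2}\le\gamma\operatorname{coh}(\tilde y^t)$ and $\|N^t\|_{L^2}\lesssim\nu\operatorname{rms}(\tilde y^t)$. Each of $\xi^t$, $\sqrt{n^t}\,\xi^t$ and $n^t\xi^t$ has $L^2$ norm $\lesssim S_t$.

(c) For deterministic $c\in[-1,1]^m$, we have $\big\|\frac1m\sum_ic_i(I_i^t-\delta)\,\xi^t\big\|_{L^2}\lesssim\delta(\gamma+\nu)S_t$.

Fix a sufficiently small absolute constant $c_0>0$ and a horizon $T$. Define
$$r=c_0\min\{\delta,\eta\mu\},\qquad J^2=\frac{L\Delta}{\delta^4r},\qquad \|u\|_*^2=\sum_{t=0}^Te^{rt}\,\mathbb E\|u^t\|^2 .$$

**Lemma 3 (Gain of heavy ball).** Let $a\ge1$. Suppose that $\eta L\le1$, or that $F$ is quadratic and $\eta\delta L\le1$. Then
$$\|\nabla F(\bar y)\|_*\lesssim J+\sqrt a\,\|f\|_* .$$
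In the quadratic case, if $f=f'+f''$ and $f''$ is a martingale difference sequence, the bound improves to $J+\sqrt a\,\|f'\|_*+\sqrt{a\delta}\,\|f''\|_*$.

### 6.3 Main results

Define $a^\star$ according to the class of objectives.

| Class | Objectives | $a^\star$ |
|---|---|---|
| G | General $F$ | $\min\{\delta^{-1},\gamma^{-4/3},(m\delta)^{1/3}\}$ |
| Q | Quadratic $F$, general $F_i$ | $\min\{\delta^{-2},\gamma^{-4/3},(m\delta)^{1/3}\}$ |
| C | Quadratic $F_i$ with a common Hessian $H$ | $\min\{\delta^{-2},\gamma^{-4/3},m^{1/3},(m\delta)^{1/2}\}$ |

**Theorem 1 (Convergence).** There is an absolute constant $c>0$ with the following property. Let Assumptions 1–3 hold, let $T\ge1/r$, and let $\pi_t\propto e^{rt}$ be probability weights on $\{0,\dots,T\}$. Then
$$\sum_{t=0}^T\pi_t\,\mathcal E_t\lesssim\delta^{-4}e^{-rT}L\Delta+\Xi\,\zeta^2$$
in each of the following cases.

1. $a\le c/(1+\beta)$ and $\Xi=a^2$. Here $\gamma$ is arbitrary.
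2. $1\le a\le c\,a^\star$ and $\Xi=a^3(\gamma^2+\nu^2)$, provided that $\beta^2\Xi\le c$.

Since $L$ may be replaced by a larger constant, the two cases cover every $a\le c^2\max\{1,a^\star\}$ when $\beta=0$.

**Corollary 1 (Acceleration).** Let $\gamma=0$ and let $\kappa$ exceed an absolute constant.

- In class Q, take $\delta=\kappa^{-1/2}$, $\eta=c/(\delta L)$ and $m\ge(1+\beta^2)\kappa^{7/2}$. Then Theorem 1 holds with $r\asymp\kappa^{-1/2}$ and $\Xi\le\kappa^{7/2}/m$.
- In class G, take $\delta=1/\kappa$, $\eta=c/L$ and $m\ge(1+\beta^2)\kappa^4$. Then it holds with $r\asymp1/\kappa$ and $\Xi\le\kappa^4/m$.

Both statements follow by substituting $a=c\kappa$. The first gives the accelerated rate on heterogeneous least squares, down to a floor that vanishes as $m$ grows. The second matches the rate of full participation with only a $1/\kappa$ fraction of the clients active.

We now turn to necessity. Under uniform availability, the boundary can be found exactly.

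**Proposition 2 (Exact stability boundary).** Let $\gamma=0$, $F_i(x)=Lx^2/2$ and $x^0\ne0$. Put $\vartheta=\frac{q-q^m}{(m-1)\delta}$ and
$$\Gamma=(1-\vartheta)\,\frac{q(1+q)^2}{2+2q-\delta^2a}\cdot\frac{a^3}{m}+\vartheta\big(1-2a+(1+q)a^2\big),$$
with $\Gamma=\infty$ if $\delta^2a\ge2+2q$. If $\Gamma<1$, then $\mathcal E_t\to0$ exponentially. If $\Gamma>1$, then $\limsup_t\mathcal E_t^{1/t}>1$.

**Theorem 2 (Divergence).** There is an absolute constant $C$ with the following property. Let $a\ge C\max\{1,a^\star\}$, with $a^\star$ from class C. Then there are $\lambda\in[L/8,L]$ and probabilities of the form (1), satisfying Assumption 1, such that $\limsup_t\mathcal E_t^{1/t}>1$ for $F_i(x)=\lambda x^2/2$ and every $x^0\ne0$.

In particular, when $\beta$ is bounded and only $p_i^t\ge\delta$ is assumed, the largest safe learning rate is of order $\delta/L$.

For class C with $\zeta=0$, call $-\limsup_t t^{-1}\log\mathcal E_t$ the decay rate. By linearity, it is also the rate at which FedAWE forgets its initial point when $\zeta>0$. Take its worst case over $\mu\,\mathrm{Id}\preceq H\preceq L\,\mathrm{Id}$ and admissible probabilities, optimize over $\eta$, and let $\mathcal T$ be the reciprocal.

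**Corollary 2 (Optimal decay time).** For $\kappa\ge8$,
$$\mathcal T\asymp\frac1\delta+\frac{\kappa}{\delta\max\{1,a^\star\}}.$$
If also $\gamma\le1$ and $m\ge4$, then
$$\inf_\delta\mathcal T\asymp\frac{\kappa}{\min\{\kappa^{1/2},\gamma^{-2/3},m^{1/6}\}}.$$

Under full participation, the corresponding time is of order $\kappa$.

## 7 Conclusion

The two structures that remove bias from FedAWE also give it inertia. Steady unavailability lets a large population use this inertia to accelerate. Heterogeneous, non-stationary availability can drive it into resonance. On quadratics with a common Hessian, our bounds determine this trade-off up to absolute constants.

## Appendix A. Limitations

1. The bounds match completely only in class C. In classes G and Q, we do not know whether the term $(m\delta)^{1/3}$ is necessary.
2. Unlike [1], we assume strong convexity, exact gradients and one local step. In class C the last restriction is harmless: $s$ local steps of size $\eta_l\le1/L$ replace $H$ by $\mathrm{Id}-(\mathrm{Id}-\eta_lH)^s$ and $\eta$ by the global learning rate.
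3. The results concern FedAWE with a constant learning rate. Theorem 1 has an error floor when $\zeta>0$, and full acceleration needs a large population. We report no experiments.

## Appendix B. Proofs of the Lemmas

### B.1 Mixing (Lemma 1)

Averaging over a set $A$ decreases the sum by $\min_w\sum_{i\in A}\|u_i-w\|^2$, which is monotone in $A$. By coupling, the worst case is $\gamma=0$. In that case, given $|A|=j\ge1$, the set is uniform and the expected decrease is $\frac{j-1}{m-1}\sum_i\|\tilde u_i\|^2$. Finally, $\mathbb E(|A|-1)_+=m\delta-1+q^m$, which lies between $m\delta/2$ and $(m-1)\delta$. ∎

### B.2 Sampling error (Lemma 2)

Drop the index $t$. For (a), write $I_i-\delta=(p_i-\delta)+(I_i-p_i)$. The first part is deterministic and at most $\gamma\delta$ in absolute value. By independence, the second contributes a second moment of at most $\frac{2\delta}{m}\operatorname{rms}(u)^2$. The same calculation bounds $B$, $N$ and $n\xi=B+N$.

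Let $U=\frac1{m\delta}\sum_ic_i(I_i-p_i)$. It is independent of $B$, so $\|UB\|_{L^2}\lesssim\nu\|B\|_{L^2}$. Expanding the fourth moment of independent centered variables gives
$$\mathbb E\,U^2\|N\|^2\le\frac{(6m\delta+1)\,2m\delta}{(m\delta)^4}\operatorname{rms}(\tilde y)^2\lesssim\nu^4\operatorname{rms}(\tilde y)^2 .$$
On $\{n\ge1/2\}$ we have $\|\xi\|\le2\|B+N\|$.

On $\{n<1/2\}$ we have $|U|\le3$ and $\|\xi\|^2\le\sum_iI_i\|\tilde y_i\|^2$. By Chernoff's bound,
$$\mathbb P(I_i=1,\ n<1/2)\le p_i\,\mathbb P(n<1/2)\le2\delta e^{-m\delta/8}.$$
This event therefore contributes at most $2m\delta e^{-m\delta/8}\operatorname{rms}(\tilde y)^2\lesssim\nu^4\operatorname{rms}(\tilde y)^2$ to $\mathbb E\|\xi\|^2$.

Hence $\|\xi\|_{L^2}\lesssim S$ and $\|U\xi\|_{L^2}\lesssim\nu S$. Cauchy–Schwarz then bounds $\sqrt n\,\xi$. Part (c) follows from $|\frac1m\sum_ic_i(I_i-\delta)|\le\delta(\gamma+|U|)$. The proof uses only that $\tilde y$ is centered and determined before the round. ∎

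### B.3 Gain of heavy ball (Lemma 3)

Drop the bars, and normalize $x^\star=0$ and $F(0)=0$.

**The case $\eta L\le1$.** A superscript $+$ denotes the next iterate. Define
$$V=F(y)+\frac{\eta q}{2\delta}\|g\|^2,\qquad \Psi=\frac{\|y\|^2}{2\eta}-\frac q\delta\langle y,g\rangle,\qquad X=\langle\nabla F(y),g\rangle .$$
By (3), $\nabla F(y)+f=g^++\frac q\delta(g^+-g)$. Smoothness and $2\langle g^+-g,g^+\rangle\ge\|g^+\|^2-\|g\|^2$ give
$$V^+-V\le-\tfrac\eta2\|g^+\|^2+\eta\langle f,g^+\rangle\le-\tfrac\eta4\|g^+\|^2+\eta\|f\|^2 .$$
Direct expansion, followed by strong convexity, gives
$$\Psi^+-\Psi=-\langle y,\nabla F(y)+f\rangle+\frac{\eta(1+q)}{2\delta}\|g^+\|^2\le-F(y)+\frac{\|f\|^2}{2\mu}+\frac\eta\delta\|g^+\|^2 .$$
Since $X^+\ge\langle\nabla F(y),g^+\rangle-\eta L\|g^+\|^2$, we also have
$$X^+-X\ge\tfrac\delta2\|\nabla F(y)\|^2-2\delta\|f\|^2-(2\delta+\eta L)\|g^+\|^2 .$$

Let $r_1=\min\{\delta,\eta\mu\}$ and $\Phi=V+c_1(r_1\Psi-X/L)$, with $c_1$ a small absolute constant. The inequalities $r_1\le\eta\mu$, $r_1\le\sqrt{\delta\eta\mu}$ and $1/L\le\eta/\delta$ imply $|r_1\Psi|+|X|/L\lesssim V$. Thus $\Phi\asymp V$, and
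$$\Phi^+\le\Phi-\tfrac\eta8\|g^+\|^2-c_1r_1F(y)-\frac{c_1\delta}{2L}\|\nabla F(y)\|^2+2\eta\|f\|^2 .$$
From $F(y^+)\le2F(y)+L\eta^2\|g^+\|^2$ we get $\Phi^+\lesssim F(y)+\frac\eta\delta\|g^+\|^2$. For small $c_0$, the first two subtracted terms therefore total at least $(e^r-1)\Phi^+$. Multiplying by $e^{rt}$ and summing gives
$$\|\nabla F(y)\|_*^2\lesssim\frac L\delta\Phi^0+a\|f\|_*^2 .$$
Finally, $\Phi^0\lesssim a\Delta\le\Delta/\delta$.

**The quadratic case.** Work along an eigenvector with eigenvalue $\lambda$, and put $\alpha=\eta\delta\lambda\le1$. Let $z_1,z_2$ be the roots of $z^2-(1+q-\alpha)z+q$, with $|z_2|\le|z_1|$. Put $\psi_k=\sum_{j=0}^{k-1}z_1^{k-1-j}z_2^j$. Then
$$\lambda y^t=\lambda(\psi_{t+1}y^0-q\psi_tx^0)-\alpha\sum_{s<t}\psi_{t-s}f^s.\tag{4}$$

If $\alpha\ge2\delta^2$, the roots are complex conjugates of modulus $\sqrt q$, and
$$|z_1-z_2|^2=\big(\alpha-(1-\sqrt q)^2\big)\big((1+\sqrt q)^2-\alpha\big)\asymp\alpha.\tag{5}$$
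If $\alpha<2\delta^2$, then $|z_2|\le1-\delta/2$ and $|z_1|\le1-\alpha/(8\delta)$. For real roots, the second bound holds because $1-z_1$ and $1-z_2$ have product $\alpha$ and sum $\delta+\alpha\le2\delta$. In both cases,
$$|\psi_k|\lesssim\frac{e^{-k\min\{\delta,\eta\lambda\}/8}}{\max\{\delta,\sqrt\alpha\}} .$$
It follows that
$$\alpha\sum_ke^{rk/2}|\psi_k|\lesssim\sqrt a,\qquad \alpha^2\sum_ke^{rk}\psi_k^2\lesssim a\delta,\qquad \sum_ke^{rk}\psi_k^2\lesssim\frac1{\delta^2r}.$$
In (4), apply Young's convolution inequality to $f'$ and orthogonality to $f''$. Since $|y^0|\le2|x^0|/\delta$, the initial terms contribute $\lesssim J$ after summing squares over eigenvectors. ∎

## Appendix C. Convergence (Theorem 1)

We repeatedly use a consequence of Young's convolution inequality:
$$0\le u_t\le(1-\delta/4)u_{t-1}+v_t,\quad u_{-1}=0\quad\Longrightarrow\quad\|u\|_*\lesssim\|v\|_*/\delta .\tag{6}$$
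Let $M_t=\mathcal E_t^{1/2}$ and $G_t=\|\nabla F(\bar y^t)\|_{L^2}$. Assumption 3 gives $\operatorname{rms}(g^t)\le(1+\beta)M_t+\zeta$. By (2) and Lemma 1,
$$\operatorname{rms}(\tilde y^{t+1})\le(1-\delta/4)\operatorname{rms}(\tilde y^t)+\eta\operatorname{rms}(g^{t+1}).$$
Since $\tilde y^0=-\eta\tilde g^0$, (6) gives
$$L\|\operatorname{rms}(\tilde y)\|_*\lesssim a\|\operatorname{rms}(g)\|_* .\tag{7}$$
As $\|1\|_*^2\gtrsim e^{rT}/r$, it suffices to prove
$$\|M\|_*\lesssim J+\sqrt\Xi\,\zeta\|1\|_* .\tag{8}$$
All norms below are finite because $T$ is finite.

### C.1 Small learning rates

Let $X_t=L\operatorname{rms}(x_i^t-\bar y^t)$. We have
$$x_i^t-\bar y^t=\tilde y_i^t+\eta k_i^tg_i^t,\qquad k_i^{t+1}g_i^{t+1}=(1-I_i^t)k_i^tg_i^t+g_i^{t+1}.$$
Hence (6) and (7) give $\|X\|_*\lesssim a\|\operatorname{rms}(g)\|_*$.

Smoothness gives $\|\bar g^t-\nabla F(\bar y^t)\|_{L^2}\le X_t$. By convexity and $\bar y^{t-1}=\bar y^t+\eta\bar g^t$,
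$$\mathbb EF(\bar y^t)\le\mathbb EF(\bar y^{t-1})-\tfrac\eta2G_t^2+\tfrac\eta2X_t^2 .$$
Apply $G_t^2\ge2\mu\,\mathbb E[F(\bar y^t)-F(x^\star)]$ to half of the negative term, and sum with weights $e^{rt}$. This yields $\|G\|_*^2\le4\Delta/\eta+2\|X\|_*^2$. Since $M_t\le G_t+X_t$,
$$\|M\|_*\lesssim J+a(1+\beta)\|M\|_*+a\zeta\|1\|_* .$$
For small $c$, the middle term is absorbed and (8) follows.

### C.2 Large learning rates

Here $1\le a\le ca^\star$ forces $\gamma\le1$. Put $K_t=G_t+M_t+LS_t$ and $Z_t=\beta K_t+\zeta$. Write $K$ and $Z$ for their $\|\cdot\|_*$ norms.

**Coherent part of the gradients.** By (2), $g_i^{t+1}=qg_i^t+\delta\nabla F(x^{t+1})+e_i^t$, where
$$e_i^t=(I_i^t-\delta)\big(\nabla F(\bar y^t)-g_i^t\big)+(I_i^t-\delta)\big(\nabla F(x^{t+1})-\nabla F(\bar y^t)\big)+I_i^t(\nabla F_i-\nabla F)(x^{t+1}).$$
Bound the first term by Lemma 2(a) and the second by Lemma 2(c). Bound the third by Assumption 3 and Lemma 2(b). The result is
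$$\operatorname{coh}(e^t)\lesssim\delta\big((\gamma+\nu)K_t+Z_t\big).$$
Centering removes the common term $\delta\nabla F(x^{t+1})$, so $\operatorname{coh}(\tilde g^{t+1})\le q\operatorname{coh}(\tilde g^t)+2\operatorname{coh}(e^t)$. The initial value contributes at most $q^t(\beta M_0+\zeta)\le Z_t$, because $M_t^2\ge(1-2\delta)^tM_0^2$ can be sharpened here to $M_t^2\ge(1-\tfrac32\delta)^tM_0^2\ge q^{2t}M_0^2$: indeed $\gamma\le1/2$ for small $c$, and a client that has never been active still holds $x^0$. Thus
$$\|\operatorname{coh}(\tilde g)\|_*\lesssim(\gamma+\nu)K+Z .$$

**Coherent part of the reports.** Again by (2),
$$\tilde y_i^{t+1}=q\tilde y_i^t-(I_i^t-\delta)\tilde y_i^t+I_i^t\xi^t-\eta\tilde g_i^{t+1}.$$
By Lemma 2, the two middle terms have coherent part $\lesssim\delta S_t$. Applying (6), and recalling (7), we obtain
$$L\gamma\|\operatorname{coh}(\tilde y)\|_*\lesssim\gamma K+a\gamma(\gamma+\nu)K+a\gamma Z,\qquad L\nu\|\operatorname{rms}(\tilde y)\|_*\lesssim a\nu(K+Z).\tag{9}$$

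**Closing the loop.** Lemma 2(b) gives
$$M_{t+1}^2\le qM_t^2+\delta\,\mathbb E\big[n^t\|\nabla F(x^{t+1})\|^2\big]\le qM_t^2+O(\delta)(G_t^2+L^2S_t^2).$$
Therefore $K\lesssim J+\|G\|_*+L\|S\|_*$.

Lemma 2(a) gives $\|f_2\|_*\lesssim(\gamma+\nu)(K+Z)$. We always have $\|f_1^t\|\le L\|B^t+N^t\|$. In class C, $f_1^t=HB^t+HN^t$, and $HN^t$ is a martingale difference. Set $\Lambda=\sqrt a$ in classes G and Q, and $\Lambda=1+\sqrt{a\delta}$ in class C. Lemma 3 and (9) now yield
$$K\lesssim J+\Big[\sqrt a(\gamma+\nu)+a^{3/2}\gamma(\gamma+\nu)+\Lambda a\nu\Big]K+a^{3/2}(\gamma+\nu)Z .$$

The condition $a\le ca^\star$ gives $a^{3/2}\gamma^2\le c$ and $\Lambda a\nu\le2c$. Since $a\ge1$, it follows that $\sqrt a\,\gamma\le\sqrt c$ and $a\nu\le2c$. The bracket is therefore $O(\sqrt c)$. Also,
$$a^{3/2}(\gamma+\nu)Z\lesssim\sqrt\Xi\,\big(\beta K+\zeta\|1\|_*\big),\qquad \beta\sqrt\Xi\le\sqrt c .$$
For small $c$, all multiples of $K$ are absorbed, which proves (8). ∎

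## Appendix D. Exact Stability Boundary (Proposition 2)

For $F_i(x)=\lambda x^2/2$, put $h=\eta\lambda$ and $v_i=\eta g_i=hx_i$. Then $y_i=(1-hk_i)x_i$, and (2) gives
$$\bar v^{t+1}=\bar v^t+\frac1m\sum_iI_i^t(hy_i^t-v_i^t),\qquad hy_i^t-v_i^t=-h^2k_i^tx_i^t.\tag{10}$$

Now take $\lambda=L$ and $x^0=1$. Let $s_t=\mathbb E\big[\frac{|\mathcal A^t|}m(x^{t+1})^2\big]$, with $s_{-1}=1$ and $s_t=0$ for $t<-1$. A client's later absences are independent of the model it received. So for any function $\varphi$,
$$\frac1m\sum_i\mathbb E\big[\varphi(k_i^t)(x_i^t)^2\big]=\sum_{k\ge1}\varphi(k)q^{k-1}s_{t-k}.\tag{11}$$
Conditioning on $|\mathcal A^t|$ and using the variance formula for sampling without replacement gives
$$s_t=\delta(1-\vartheta)\,\mathbb E(\bar y^t)^2+\frac{\delta\vartheta}m\sum_i\mathbb E(y_i^t)^2 .$$
The martingale increment in (10) has conditional variance $\delta qh^4m^{-2}\sum_i(k_i^tx_i^t)^2$. With $\psi$ as in (4), we obtain the renewal equation
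$$s_t=\delta(1-\vartheta)\Big[(\mathbb E\bar y^t)^2+\frac{\delta qh^4}{m}\sum_{l,k\ge1}\psi_l^2k^2q^{k-1}s_{t-l-k}\Big]+\delta\vartheta\sum_{k\ge1}(1-hk)^2q^{k-1}s_{t-k}.$$

Its kernel is nonnegative. With $\alpha=\delta h=\delta^2a$, we have
$$\sum_kk^2q^{k-1}=\frac{1+q}{\delta^3},\qquad \sum_l\psi_l^2=\frac{1+q}{\delta\alpha(2+2q-\alpha)}.$$
The second identity is the stationary variance formula for a second-order autoregression. It holds for $\alpha<2+2q$, and the sum is infinite otherwise. The total mass of the kernel is thus $\Gamma$.

If $\Gamma<1$, the kernel and the forcing term decay exponentially, and so does $s_t$. If $\Gamma>1$, the generating function of the kernel exceeds one at some $\theta<1$. Since $s_{-1}>0$, this forces $\sum_t\theta^ts_t=\infty$. Equation (11) with $\varphi=1$ transfers both conclusions to $\mathcal E_t$. ∎

## Appendix E. Divergence (Theorem 2)

Under Assumption 1, $\frac1{3m\delta}\le\vartheta\le\frac12$. Proposition 2 therefore proves the theorem if $\delta^2a\ge4$, or if $a\ge C_1\min\{m^{1/3},(m\delta)^{1/2}\}$ for a suitable constant $C_1$. For large $C$, we may thus assume
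$$\delta^2a<4,\qquad a\nu\le C_1,\qquad a\ge C\max\{1,\gamma^{-4/3}\}.$$
Below, $o(1)$ refers to $a\to\infty$, uniformly in the other parameters.

**The instance.** Take $\lambda=L/8$, $h=\eta\lambda$, $\gamma'=\min\{\gamma,1\}$ and $p=\delta(1+\gamma'/2)$. Then $h/p\asymp a$, $ph<1$ and $p=o(1)$. The polynomial
$$D_0(z)=(z-1)^2+p(z-1+hz)$$
has roots $z_\pm=\sqrt{1-p}\,e^{\pm\mathrm i\omega_0}$. By (5), $\sin\omega_0\asymp\sqrt{ph}$. Also $|1-z_+|^2=D_0(1)=ph$. Let $\omega$ be the multiple of $2\pi/m$ nearest to $\omega_0$, so that $|\omega-\omega_0|\le\pi/m=o(p)$.

Fix an absolute constant $b>0$ for which
$$(s+\tfrac12)(s+1)^2=-\mathrm ib\tag{12}$$
has a root $s_0$ with positive real part. Such a $b$ exists because one root is asymptotic to $b^{1/3}e^{-\mathrm i\pi/6}$ as $b\to\infty$. Use the probabilities (1) with
$$\epsilon^2=\frac{8bp\sin\omega_0}{h^2}\asymp a^{-3/2}.$$
For large $C$ we have $\epsilon\le\gamma'/3$, so Assumption 1 holds.

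**Exact equations for the means.** Let $P=\operatorname{diag}(p_i^0)$ and $Q_{ij}=\mathbb E[I_i^0I_j^0/|\mathcal A^0|]$, with $0/0=0$. The matrix $Q$ is positive semidefinite, and
$$Q\mathbf 1=P\mathbf 1=p(\mathbf 1+\epsilon w),\qquad w_i=\cos(2\pi i/m).$$
In round $t$, these matrices are conjugated by $R^t$, where $R$ is the cyclic shift by the angle $\omega$.

From now on, $y^t$ and $v^t$ denote the vectors $R^{-t}(\mathbb Ey_i^t)_i$ and $R^{-t}(\mathbb Ev_i^t)_i$. Let $\tilde P,\tilde Q$ be the compressions of $P,Q$ to $\mathbf 1^\perp$. Normalize the inner product on $\mathbb R^m$ by $1/m$, and put $u=h\bar y-\bar v$. Taking expectations in (2) gives the time-invariant system
$$\begin{aligned}
\bar v^+&=\bar v+pu+p\epsilon\langle w,h\tilde y-\tilde v\rangle,&\qquad \bar y^+&=\bar y-\bar v^+,\\
R\tilde v^+&=(\mathrm{Id}-\tilde P)\tilde v+h\tilde Q\tilde y+p\epsilon u\,w,&\qquad R\tilde y^+&=(\mathrm{Id}-\tilde P+\tilde Q)\tilde y-R\tilde v^+ .
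\end{aligned}$$
Initially $\tilde y=\tilde v=0$, $\bar v=hx^0$ and $\bar y=(1-h)x^0$.

Clearly $\|\tilde P-p\,\mathrm{Id}\|\le p\epsilon$. For a centered vector, the quadratic form of $Q$ is the expectation of $|\mathcal A^0|/m$ times the squared average over $\mathcal A^0$. Lemma 2(b), with $p(1-\epsilon)$ and $3\epsilon$ in place of $\delta$ and $\gamma$, therefore gives
$$\|\tilde Q\|\lesssim p(\epsilon^2+\nu^2)=o(p/a).$$

**Eliminating the deviations.** Pass to the transforms $\hat u(z)=\sum_tu^tz^{-t}$, which are rational functions. Let $W=zR-(1-p)\mathrm{Id}$. For $1\le|z|\le2$ we have $\|W^{-1}\|\le1/p$. The bounds on $\tilde P$ and $\tilde Q$ let us solve the last two equations by Neumann series:
$$\hat{\tilde v}=\epsilon\hat u\big(pW^{-1}w+o(1)\big),\qquad h\hat{\tilde y}=-\frac hp\,\epsilon\hat u\big(p^2zRW^{-2}w+o(1)\big).$$
The vector $w$ is half the sum of two Fourier modes, on which $R$ has eigenvalues $e^{\pm\mathrm i\omega}$. Hence $\epsilon\langle w,h\hat{\tilde y}-\hat{\tilde v}\rangle=-\chi(z)\hat u$, where $\chi$ is rational, has no pole in this annulus, and satisfies
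$$\chi(z)=\frac{h\epsilon^2}{4p}\Big(\sum_\pm\frac{p^2ze^{\pm\mathrm i\omega}}{(ze^{\pm\mathrm i\omega}-1+p)^2}+o(1)\Big).$$
Solving the first two equations now gives exactly
$$\hat u(z)=-\frac{z^2h^2x^0}{D(z)},\qquad D(z)=D_0(z)-p\chi(z)(z-1+hz).\tag{13}$$

**An unstable pole.** Put $z=e^{\mathrm i\omega}(1+ps)$, with $s$ in a small fixed closed disc around $s_0$ inside the right half-plane. Uniformly on this disc,
$$z-z_+=pe^{\mathrm i\omega}\big(s+\tfrac12+o(1)\big),\qquad z-z_-=2\mathrm i\sin\omega_0\,(1+o(1)),\qquad z-1+hz=he^{\mathrm i\omega}(1+o(1)).$$
In the sum defining $\chi$, the term with the minus sign is $(s+1)^{-2}+o(1)$. The other term is $O(1/a)$. By the choice of $\epsilon$,
$$\frac{D(z)}{2\mathrm ipe^{\mathrm i\omega}\sin\omega_0}=s+\frac12+\frac{\mathrm ib}{(s+1)^2}+o(1).$$
By (12) and Rouché's theorem, $D$ has a zero with $|z|>1$ once $C$ is large. By (13), this zero is a pole of $\hat u$, so $\limsup_t|u^t|^{1/t}>1$. Finally, (10) and $k_i^t\le t+1$ give
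$$|u^t|\le h^2(t+1)\,\mathcal E_t^{1/2}/\lambda.\tag{14}$$
The theorem follows. ∎

## Appendix F. Optimal Decay Time (Corollary 2)

Take $a=c^2\max\{1,a^\star\}$. By (8) with $\zeta=0$, the decay rate is at least $r$. This gives the upper bound on $\mathcal T$.

Conversely, Theorem 2 rules out $a\ge C\max\{1,a^\star\}$. For any other $\eta$, take uniform availability and $F_i(x)=\mu x^2/2$. Clients that have never been active give $\mathcal E_t\ge q^t\mathcal E_0$, so the rate is $O(\delta)$.

Suppose in addition that $h=\eta\mu\le\delta/4$. Identity (13) holds with $p=\delta$ and $\chi=0$. Since $D_0(1)>0>D_0(1-2h)$, the function $\hat u$ has a pole in $(1-2h,1)$. By (14), the rate is $O(\eta\mu)$. In all cases the rate is $O(\min\{\delta,\eta\mu\})$, which proves the first formula.

For the second formula, let $A=\min\{\kappa,\gamma^{-4/3},m^{1/3}\}$. The first formula becomes
$$\kappa/\mathcal T\asymp\min\{\delta A,\ 1/\delta,\ \delta^{3/2}m^{1/2}\}\le\sqrt A .$$
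Since $m\ge A^3$, the admissible choice $\delta=\min\{1/2,A^{-1/2}\}$ attains this bound up to a constant. ∎
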